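# Maximal Full-Order Safety for Reduced-Order MPC with Sector-Bounded Transverse Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) with a reduced-order model (ROM) needs a certificate for the states it omits. The CoRE-MPC theorem of Pabon, Köhler, Kasichainula and Pavone supplies one, but its hypothesis is only sufficient: an error tube must stay bounded forever without further measurements. We give a necessary and sufficient condition for the class of all full-order systems that agree with the plant on the approximation manifold and obey the same two sector bounds off it. We assume compact constraints, a compact family of input signals, at least two omitted states, and separate positive bounds on the tangential and transverse disturbances. A robust MPC built on the projected ROM and one extra state is then recursively feasible and safe whenever any deterministic controller with the same inputs and sampling period is safe for this class, even one that measures the full state. A version with two error radii achieves the same up to an explicit disturbance margin of the order of the sampling period. Neither scheme needs a Hurwitz comparison matrix. For a fully actuated, isotropic linear family, we determine exactly which sampling periods allow safety under small disturbances.

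## I. Introduction

A ROM makes online planning affordable for a high-dimensional plant, but the constraints still apply to the plant. Certified schemes therefore restrict the plan using a bound on the reduction error. When such a scheme is infeasible, the designer needs to know whether a better controller exists or whether the model and its bounds must be improved.

For linear plants, certified reduced-order MPC is developed in [2]–[4]. Alora et al. [5] treat nonlinear plants with an invariant manifold. Asadi and Sharma [6] adapt the ROM dimension online, using the full state and one full-order prediction step. Output-feedback MPC offers further sufficient conditions, based on estimation bounds, integral quadratic constraints or small gains [7]–[9].

The closest work is CoRE-MPC [1]. It measures only the reduced coordinates, admits non-invariant manifolds, and propagates a tangential and a transverse error radius through $\dot\rho=M\rho+b$. Its closed-loop theorem [1, Thm. 5] requires a terminal set in which these radii stay bounded without re-centering. For constant $M$ and a nonzero disturbance bound, this forces $M$ to be Hurwitz. Its authors observe that re-centering can compensate for a non-Hurwitz $M$ [1, Rem. 3], but prove no recursive feasibility result for that case. They also leave additional sensing of the transverse error open. We know of no converse theorem for nonlinear reduced-order MPC.

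*Contribution:* We determine how much safety the sector bounds of [1] can certify. Let $N$ and $r$ be the full and reduced dimensions and $\delta$ the sampling period. The converse results assume $N\ge r+2$ and concern the model class and separately bounded disturbances of Section II.

- **Exact certificate.** An $(r+1)$-dimensional comparison system encloses every system in the class. Conversely, each of its trajectories with slack in the disturbance is reproduced at the sampling times by one time-invariant $C^1$ system of dimension $N$ (Theorem 2).
- **Weaker hypothesis.** Recursive feasibility and constraint satisfaction hold under a terminal condition that allows re-centering (Theorem 5). It covers the setting of [1, Thm. 5] and also unstable plants to which that theorem cannot apply.
- **Maximality.** For a compact input family and positive disturbance bounds, no deterministic sampled full-state controller is safe for the class from more initial states. A static feedback of the reduced coordinates already attains this maximal set. A two-radius scheme attains it up to a disturbance margin $O(\delta)$ (Theorem 6).
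- **Explicit conditions.** We construct terminal sets from a stabilizing ROM feedback and obtain a sharp sampling threshold for a linear family (Section V).

Several ingredients are classical. Bounding unmodeled dynamics by a scalar filter follows Praly and Wang [10]. Maximal invariant sets go back to Bertsekas [11], and imposing invariance at the first prediction step appears in [12]. Order relations are used for safety under imperfect information in [13]. Our converse is in the spirit of the necessity of small-gain conditions [14], [15] and the limits of feedback in [16]. Completeness up to a disturbance margin is used for symbolic control in [17]. The main new step is Theorem 2.

*Outline:* Section II fixes the setting and Section III develops the certificate. Section IV gives the controllers and their guarantees, and Section V contains the examples.

*Notation:* Norms and inner products are Euclidean, and vector inequalities are componentwise. Piecewise continuous signals are right-continuous and have left limits. A matrix is Metzler if its off-diagonal entries are nonnegative. For $\mathcal K\subset\mathbb R^r\times[0,\infty)$, we write $\mathcal K^\downarrow:=\{(y,s):0\le s\le s'\text{ for some }(y,s')\in\mathcal K\}$.

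## II. Problem Formulation

The plant is the full-order model (FOM)
$$\dot x=F(x,u)+d,\qquad x\in\mathbb R^N,\tag{1}$$
with $F\in C^1$. We require $u\in\mathcal U$ and $x\in\mathcal X$ at all times, where both sets are compact. As in [1], a $C^2$ lifting $\Phi:\mathbb R^r\to\mathbb R^N$, $1\le r<N$, and a matrix $P$ satisfy $P\Phi(y)=y$. Put
$$y:=Px,\qquad e:=x-\Phi(y)\in E:=\ker P,\qquad Q(y):=I-D\Phi(y)P.$$
The pair $(y,e)$ is a global coordinate system, with $\dot y=P\dot x$ and $\dot e=Q(y)\dot x$. The projected ROM and the transverse residual are
$$R(y,u):=PF(\Phi(y),u),\qquad q(y,u):=Q(y)F(\Phi(y),u).$$

*Model class:* Choose a compact $\mathcal Y$ and $\bar s>0$ such that $y\in\operatorname{int}\mathcal Y$ and $\|e\|<\bar s$ on $\mathcal X$. We call $\{y\in\mathcal Y,\ \|e\|\le\bar s\}$ the *domain*. Let $\gamma\ge0$ and $\mu$ be locally Lipschitz functions on $\mathbb R^r\times\mathcal U$ such that, on the domain and for $u\in\mathcal U$,
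$$\begin{aligned}
\|PF(\Phi(y)+e,u)-R(y,u)\|&\le\gamma(y,u)\|e\|,\\
\langle e,\,Q(y)F(\Phi(y)+e,u)-q(y,u)\rangle&\le\mu(y,u)\|e\|^2.
\end{aligned}\tag{2}$$
These sector bounds are two of the four rate inequalities of [1], taken at zero tangential error. They always hold with suitable constants.

Let $\mathcal F$ be the class of all $C^1$ fields that equal $F$ on the manifold $e=0$ and satisfy (2). Let $\mathcal F_{\rm aff}\subset\mathcal F$ consist of those that are affine in $e$ for fixed $(y,u)$. For these, (2) also bounds the Jacobian with respect to $e$, as in the offline construction of [1].

*Disturbances:* A piecewise continuous $d$ is *admissible* if, along the trajectory,
$$\|Pd\|\le d_\parallel(y),\qquad \|Q(y)d\|\le d_\perp(y),\tag{3}$$
where $d_\parallel,d_\perp\ge0$ are locally Lipschitz. Set $d_0:=\inf_y\min\{d_\parallel(y),d_\perp(y)\}$.

The certificate of [1] uses its bound $\|d\|\le\bar d$ only through (3), with $d_\parallel=\|P\|\bar d$ and $d_\perp=\|Q(y)\|\bar d$. Our converse results concern (3). They apply to a controller designed for the ball whenever the set (3) lies in that ball. For an orthogonal projection, this holds with $d_\parallel=d_\perp=\bar d/\sqrt2$.

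*Controllers:* At $t_k=k\delta$, an input segment is chosen from a family $\mathcal V$ of piecewise continuous maps $[0,\delta)\to\mathcal U$. We call $\mathcal V$ *compact* if it is compact in $L^1$. The inputs that are piecewise constant on a fixed grid form such a family.

A *full-state controller* is any deterministic rule that maps $x(t_0),\dots,x(t_k)$ to an element of $\mathcal V$. It is *safe for $\mathcal F$ from $x_0$* if the closed loop started at $x_0$ stays in $\mathcal X$ for every field in $\mathcal F$ and every admissible disturbance.

Our controllers receive only $y_k:=Px(t_k)$ and an initial bound $\sigma_0\ge\|e(0)\|$. The goal is to make them safe whenever some full-state controller is.

## III. An Exact Reduction-Error Certificate

### A. Comparison System

Define
$$\begin{aligned}
w(y,s,u)&:=\gamma(y,u)s+d_\parallel(y),\\
a(y,s,u)&:=\mu(y,u)s+\|q(y,u)\|+d_\perp(y).
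\end{aligned}$$
The comparison system is
$$\dot y=R(y,u)+w(y,s,u)\,v,\qquad \dot s=a(y,s,u),\qquad\|v\|\le1,\tag{4}$$
with measurable $v$ and $s(0)\ge0$. Its solutions, which satisfy $s\ge0$, are called *paths*. Solutions with $d_\parallel,d_\perp$ replaced by $d_\parallel-\eta,\ d_\perp-\eta$ are called *$\eta$-paths*.

The state constraint is represented by
$$\mathcal S:=\{(y,s):s\ge0,\ \Phi(y)+e\in\mathcal X\text{ for all }e\in E\text{ with }\|e\|\le s\}.$$
This set is compact, equals $\mathcal S^\downarrow$, and lies in $\operatorname{int}\mathcal Y\times[0,\bar s)$.

**Lemma 1 (Enclosure).** *Let $(y,\varrho)$ be absolutely continuous, with $\varrho\ge0$ and, almost everywhere,*
$$\|\dot y-R(y,u)\|\le w(y,\varrho,u),\qquad\dot\varrho\le a(y,\varrho,u).\tag{5}$$
*For every $\sigma\ge\varrho(0)$ there is a path $(y,s)$ with the same $y$, with $s(0)=\sigma$ and with $s\ge\varrho$. Moreover, $(Px,\|e\|)$ satisfies (5) for every field in $\mathcal F$ and every admissible disturbance, as long as $x$ is in the domain.*

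*Proof.* Let $s$ solve the scalar linear equation $\dot s=a(y(t),s,u(t))$ with $s(0)=\sigma$. Grönwall's inequality gives $s\ge\varrho$. Since $\gamma\ge0$, we have $\|\dot y-R\|\le w(y,s,u)$. Take $v=(\dot y-R)/w$, with $v=0$ where $w=0$.

For the last claim, insert (2) and (3) into $\dot y=P\dot x$ and, where $e\ne0$, into $\frac{d}{dt}\|e\|=\langle e,Q\dot x\rangle/\|e\|$. Almost everywhere on $\{e=0\}$, the derivative of $\|e\|$ vanishes and $a\ge0$. ∎

### B. Realization by a Full-Order Model

The bounds (2) do not restrict rotations of $e$. A FOM can therefore keep $e$ aligned with $q$ while pushing $y$ in any direction. The difficulty is to follow a prescribed schedule with one time-invariant field of fixed dimension. The samples must also match exactly, since a controller may be discontinuous in its measurements.

**Theorem 2 (Exactness of the certificate).** *Let $N\ge r+2$ and $d_0>0$. Let $(y,s)$ be an $\eta$-path on $[0,t_*]$, $t_*>0$, under a piecewise continuous input $u$, where $\eta$ is piecewise constant with values in $(0,d_0)$. Let $t_0,\dots,t_K$ be the sampling times in $[0,t_*)$, and let $n_k\in E$ be unit vectors such that the states*
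$$x_k:=\Phi(y(t_k))+s(t_k)n_k$$
*are distinct. Let $\Omega\subset\mathbb R^N$ be an open set containing $\Phi(y(t_*))+e_*$ for some $e_*\in E$ with $\|e_*\|\le s(t_*)$.*

*Then there are $\tilde F\in\mathcal F$ and an admissible disturbance whose response to $u$ satisfies $x(t_k)=x_k$ for all $k\le K$ and $x(t_*)\in\Omega$. If $r\ge3$ and the points $y(t_k)$ are distinct, one can take $\tilde F\in\mathcal F_{\rm aff}$.*

*Proof.* Since $d_\perp-\eta>0$, we have $s>0$ on $(0,t_*]$.

*Step 1: The final point.* Because $\Omega$ is open, we may assume $e_*=\varrho n_*$ with $\|n_*\|=1$ and $0<\varrho\le s(t_*)$. Keep $v$, and replace $\mu$ by $\mu-\lambda(t)$, where
$$\lambda=\theta^{-1}\log\big(s(t_*)/\varrho\big)\ge0\quad\text{on }[t_*-\theta,t_*]$$
and $\lambda=0$ earlier. The other terms of the differential equation stay bounded, so the new endpoint tends to $(y(t_*),\varrho)$ as $\theta\downarrow0$. Fix a small $\theta<t_*-t_K$ and denote the new solution again by $(y,s)$. Then $\Phi(y(t_*))+s(t_*)n_*\in\Omega$. We call $t_0,\dots,t_K,t_*$ the *nodes*.

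*Step 2: Smoothing.* If $s(0)>0$, put $\theta_0=0$. Otherwise fix $\theta_0>0$ smaller than the first positive node and the first jump of $u$. Let $\kappa>0$ be small. All $O(\kappa)$ terms below are uniform in $t$, with constants that depend only on the objects fixed so far.

Choose smooth functions $\hat v,\hat\lambda,n$ on $[0,t_*]$ with $\|\hat v\|\le1$, $0\le\hat\lambda\le\max\lambda$, $n\in E$ and $\|n\|=1$, such that:

- $\hat v-v$, $\hat\lambda-\lambda$ and $\alpha:=q(y,u)-\|q(y,u)\|n$ have $L^1$ norm at most $\kappa$;
- $\|\alpha\|\le\kappa$ on $[0,\theta_0)$;
- $n$ takes the values $n_0,\dots,n_K,n_*$ at the nodes, except that $n(0)$ is free if $s(0)=0$.

To obtain $n$, approximate $q(y,u)$ uniformly on each interval of continuity by a smooth curve $m$ in $E$. Since $\dim E\ge2$, a small translation makes $m$ nowhere zero. Then $n=m/\|m\|$ gives $\|\alpha\|\le2\|q-m\|$. The unit sphere of $E$ is connected, so we can join the pieces and impose the node values on arbitrarily short intervals.

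Along $(y,s)$, define
$$g:=\big((w-\eta)(\hat v-v),\ (\lambda-\hat\lambda)s+\langle n,\alpha\rangle\big).$$
Its $L^1$ norm is $O(\kappa)$. Let $\bar g$ be the step function equal to the mean of $g$ between consecutive nodes, so that $\bar g=O(\kappa)$. Put
$$(\hat y,\hat s)(t):=(y,s)(t)+\int_0^t(g-\bar g).$$
This curve equals $(y,s)$ at the nodes and is within $O(\kappa)$ of it everywhere. It is piecewise $C^1$, because $v$ cancels in its derivative. With the coefficients evaluated at $(\hat y,u)$,
$$\begin{aligned}
\dot{\hat y}&=R+(\gamma\hat s+d_\parallel-\eta)\hat v+O(\kappa),\\
\dot{\hat s}&=(\mu-\hat\lambda)\hat s+\langle n,q\rangle+d_\perp-\eta+O(\kappa).
\end{aligned}\tag{6}$$

For small $\kappa$, we have $\hat s>0$ on $[\theta_0,t_*]$. Choose a smooth $\omega$ with $|\hat s\omega-1|\le\kappa$ on that interval and $|\hat s\omega|\le2$ on $[0,t_*]$. The bound on $\alpha$ gives $(I-nn^\top)q=O(\kappa)$ on $[0,\theta_0)$. Hence
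$$(1-\hat s\omega)(I-nn^\top)q(\hat y,u)=O(\kappa)\quad\text{on }[0,t_*].\tag{7}$$

*Step 3: A time-varying FOM.* By a partition of unity, choose smooth $\tilde\gamma,\tilde\mu$ within $\kappa$ of $\gamma,\mu$, with $0\le\tilde\gamma\le\gamma$ and $\tilde\mu\le\mu$. For an arbitrary state $x=\Phi(y)+e$, define
$$\begin{aligned}
p&:=\dot n-\omega(I-nn^\top)q(y,u),\\
\Delta_\parallel&:=\tilde\gamma(y,u)\langle n,e\rangle\hat v,\\
\Delta_\perp&:=(\tilde\mu(y,u)-\hat\lambda)e+(pn^\top-np^\top)e,\\
G(t,x,u)&:=F(\Phi(y),u)+D\Phi(y)\Delta_\parallel+\Delta_\perp .
\end{aligned}$$
The field $G$ is $C^1$, is affine in $e$, and equals $F$ at $e=0$. Since $\Delta_\perp\in E$, we have $PG=R+\Delta_\parallel$ and $QG=q+\Delta_\perp$. The matrix $pn^\top-np^\top$ is skew, so $G(t,\cdot,\cdot)$ satisfies (2) for every $t$.

Let $\hat x:=\Phi(\hat y)+\hat sn$ and $\hat d:=\dot{\hat x}-G(t,\hat x,u)$. Because $p\perp n$, along $\hat x$ we have $\Delta_\perp=(\tilde\mu-\hat\lambda)\hat sn+\hat sp$. Equations (6) and (7) give
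$$\begin{aligned}
P\hat d&=(d_\parallel-\eta)\hat v+O(\kappa),\\
Q\hat d&=\big[\dot{\hat s}-(\tilde\mu-\hat\lambda)\hat s-\langle n,q\rangle\big]n-(1-\hat s\omega)(I-nn^\top)q\\
&=(d_\perp-\eta)n+O(\kappa).
\end{aligned}$$
The possibly large term $\hat s\dot n$ has canceled exactly. Fix $\kappa$ so small that $\hat d$ satisfies both bounds in (3) with slack $\frac12\min\eta$. From now on $G$ is fixed.

*Step 4: Recovering time from the state.* We use Whitney's general-position argument. The curve $\hat x(t)+tb$ is injective unless
$$b=-\frac{\hat x(t)-\hat x(t')}{t-t'}\quad\text{for some }t\ne t'.$$
These vectors form a locally Lipschitz image of a two-dimensional set. This is a null set because $N\ge3$, so we can take $b$ arbitrarily small outside it.

Fix bump functions $\chi_k$ with disjoint supports and $\chi_k=1$ near $x_k$. For small $b$, the map $\Psi(x):=x-\sum_k\chi_k(x)t_kb$ is a diffeomorphism. The curve $x(t):=\Psi(\hat x(t)+tb)$ is then injective and satisfies $x(t_k)=x_k$. As $b\to0$, it converges uniformly to $\hat x$ together with its derivative.

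The inverse map $x(t)\mapsto t$ is continuous on a compact set. Tietze extension and mollification give a smooth $\vartheta:\mathbb R^N\to[0,t_*]$ with $\sup_t|\vartheta(x(t))-t|$ arbitrarily small. Set
$$\tilde F(x,u):=G(\vartheta(x),x,u).$$
This field is $C^1$ and the other conditions defining $\mathcal F$ are pointwise, so $\tilde F\in\mathcal F$. By uniform continuity of $G$ on compact sets, $d:=\dot x-\tilde F(x,u)$ is uniformly as close to $\hat d$ as we wish. Thus $d$ is admissible, and $x(t_*)\in\Omega$.

If $r\ge3$ and the points $y(t_k)$ are distinct, apply this step to $\hat y$ in $\mathbb R^r$ and keep $e=\hat sn$. Then $\vartheta$ depends only on $y$, so $\tilde F$ is affine in $e$. ∎

**Corollary 3 (Safe controllers generate invariant sets).** *Let $N\ge r+2$ and $d_0>0$, and let a full-state controller be safe for $\mathcal F$ from $x_0$. Then there is a set $\mathcal K_0\ni(Px_0,\|e(0)\|)$ with the following property. For each $\xi\in\mathcal K_0$ there is $u\in\mathcal V$ such that, for all $\eta\in(0,d_0)$, every $\eta$-path from $\xi$ stays in $\mathcal S$ on $[0,\delta]$ and ends in $\mathcal K_0$.*

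*If $r\ge3$ and the controller is safe only for $\mathcal F_{\rm aff}$, the same holds, except that the endpoint need not lie in $\mathcal K_0$ when $y(\delta)$ belongs to a finite set depending on $\xi$.*

*Proof.* Fix distinct unit vectors $n_0,n_1,\ldots$ in $E$ with $e(0)=\|e(0)\|n_0$. A *play* is a concatenation of finitely many $\eta_k$-paths of length $\delta$, starting at $(Px_0,\|e(0)\|)$, with arbitrary $\eta_k\in(0,d_0)$. Its input on $[t_k,t_{k+1})$ is the controller's response to
$$x_j:=\Phi(y(t_j))+s(t_j)n_j,\qquad j\le k.$$
These states are distinct, since $s(t_j)>0$ for $j\ge1$. Let $\mathcal K_0$ be the set of endpoints of plays, including the empty play.

Take a play that ends at $\xi$ at time $t_k$, and let $u$ be the controller's next input. Suppose that an $\eta$-path continuing the play lies outside $\mathcal S$ at some $t_*\in[t_k,t_{k+1}]$. Since $\mathcal S$ is closed, we may take $t_*>t_k$. Theorem 2 with $\Omega=\mathbb R^N\setminus\mathcal X$ gives a trajectory through $x_0,\dots,x_k$ that leaves $\mathcal X$. The controller sees exactly these samples, so this is a closed-loop trajectory. That contradicts safety.

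Every continuation therefore stays in the compact set $\mathcal S$, exists until $t_{k+1}$, and forms a longer play. For $\mathcal F_{\rm aff}$, use only plays with distinct $y(t_j)$. The exceptional set is then $\{y(t_0),\dots,y(t_k)\}$. ∎

## IV. Predictive Control with a Maximal Safe Set

Given $y_k$, a bound $\sigma_k\ge\|e(t_k)\|$ and a horizon $T\ge\delta$, the controller solves
$$\begin{aligned}
\min\quad&\int_0^T\ell(z,u)\,d\tau+V_f(z(T))\\
\text{s.t.}\quad&\dot z=R(z,u),\quad u(\tau)\in\mathcal U,\quad u|_{[0,\delta)}\in\mathcal V,
\end{aligned}\tag{8}$$
with one of the two safety constraints below. Both involve a terminal set $\mathcal K\subset\mathbb R^r\times[0,\infty)$. The rest of the horizon enters only through the cost, which is $+\infty$ if $z$ escapes after time $\delta$. The guarantees hold for any feasible point.

*Exact scheme:* Let $\mathcal V_{\mathcal K}(y,\sigma)$ be the set of $u\in\mathcal V$ for which all paths from $(y,\sigma)$ stay in $\mathcal S$ on $[0,\delta]$ and end in $\mathcal K$. We impose
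$$z(0)=y_k,\qquad u|_{[0,\delta)}\in\mathcal V_{\mathcal K}(y_k,\sigma_k).\tag{9}$$
This is a robust constraint on a system with $r+1$ states. The next measurement updates the transverse bound:
$$\sigma_{k+1}:=\sup\{s(\delta):(y,s)\text{ a path from }(y_k,\sigma_k)\text{ under }u,\ y(\delta)=y_{k+1}\}.\tag{10}$$

*Two-radius scheme:* A tube removes the quantifier over paths. Let $L>0$ be a Lipschitz constant in $y$ of $R$, $w$ and $a$ on $\mathcal Y\times[0,\bar s]\times\mathcal U$, and let $\bar w$ be the maximum of $w$ there. Choose $\mu_\parallel\in[-2L,2L]$ and $\gamma_{\perp\parallel}\in[0,L]$ such that, on this set and for $y\ne z$,
$$\begin{aligned}
\frac{\langle y-z,R(y,u)-R(z,u)\rangle}{\|y-z\|}+w(y,s,u)-w(z,s,u)&\le\mu_\parallel\|y-z\|,\\
a(y,s,u)-a(z,s,u)&\le\gamma_{\perp\parallel}\|y-z\|.
\end{aligned}\tag{11}$$
The values $2L$ and $L$ always qualify. The radii obey
$$\dot\rho_\parallel=\mu_\parallel\rho_\parallel+w(z,\rho_\perp,u),\qquad
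\dot\rho_\perp=\gamma_{\perp\parallel}\rho_\parallel+a(z,\rho_\perp,u).\tag{12}$$
This has the form $\dot\rho=M\rho+b$ of [1], with $M$ Metzler. Writing $B(z,\rho):=\{(y,\rho_\perp):\|y-z\|\le\rho_\parallel\}$, we impose (12) and
$$\begin{aligned}
&\|y_k-z(0)\|\le\rho_\parallel(0),\qquad\rho_\perp(0)=\sigma_k,\\
&B(z(\tau),\rho(\tau))\subset\mathcal S\ \text{ for }\tau\in[0,\delta],\qquad B(z(\delta),\rho(\delta))\subset\mathcal K.
\end{aligned}\tag{13}$$
The update is $\sigma_{k+1}:=\rho_\perp(\delta)$.

**Algorithm 1.**

*Offline:*

1. Choose $(P,\Phi)$ and compute $R$, $\|q\|$, the bounds (2) and $\mathcal S$.
2. Select a scheme and a set $\mathcal K$ satisfying Assumption 4.

*Online, at each $t_k$:*

3. Measure $y_k$ and, if $k\ge1$, update $\sigma_k$.
4. Solve (8) with (9) or with (12)–(13), and apply the first input segment.

**Assumption 4 (Terminal set).** *The selected problem is feasible for every $(y_k,\sigma_k)\in\mathcal K$.*

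We call such a set *invariant* for the exact scheme and *tube-invariant* for the two-radius scheme. Unlike [1, Ass. 4], this condition allows different points of a tube to be continued with different inputs. Enlarging $\mathcal K$ relaxes (9) and (13), so both properties are preserved under unions. Hence there are a largest invariant set $\mathcal K^\star$ and a largest tube-invariant set $\mathcal K^{\rm tube}$.

**Theorem 5 (Closed-loop guarantees).** *Let Assumption 4 hold, with $\mathcal K$ closed in the exact scheme. Suppose that $\sigma_0\ge\|e(0)\|$ and that the problem is feasible at $t_0$. Then, for every field in $\mathcal F$ and every admissible disturbance, Algorithm 1 is feasible at all $t_k$, and $u(t)\in\mathcal U$ and $x(t)\in\mathcal X$ for all $t\ge0$.*

*Proof.* Assume feasibility at $t_k$ with $\sigma_k\ge\|e(t_k)\|$. Then $(y_k,\sigma_k)\in\mathcal S$, so $x(t_k)\in\mathcal X$.

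*Constraint satisfaction:* Consider the initial part of $[t_k,t_{k+1}]$ during which $x$ stays in the domain. In the exact scheme, Lemma 1 gives a path $(Px,s)$ from $(y_k,\sigma_k)$ with $s\ge\|e\|$. By (9), it lies in $\mathcal S$.

In the two-radius scheme, (5) and (11) give, almost everywhere,
$$\begin{aligned}
\tfrac{d}{dt}\|y-z\|&\le\mu_\parallel\|y-z\|+w(z,\|e\|,u),\\
\tfrac{d}{dt}\|e\|&\le\gamma_{\perp\parallel}\|y-z\|+a(z,\|e\|,u).
\end{aligned}$$
A linear Metzler system has a nonnegative transition matrix. Thus $(\|y-z\|,\|e\|)\le\rho$, as in [1, Thm. 1], and (13) gives $(y,\rho_\perp)\in\mathcal S$.

In both cases $x\in\mathcal X$. Since $\mathcal X$ is a compact subset of the interior of the domain, this holds on the whole interval.

*Recursive feasibility:* Both updates give $\sigma_{k+1}\ge\|e(t_{k+1})\|$ and $(y_{k+1},\sigma_{k+1})\in\mathcal K$. For (10), this uses that $\mathcal K$ is closed. Assumption 4 then gives feasibility at $t_{k+1}$. ∎

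The main result identifies the initial states to which Theorem 5 can be applied.

**Theorem 6 (Maximality).** *Let $N\ge r+2$. For $x_0\in\mathbb R^N$, put $y_0=Px_0$ and $\sigma_0=\|x_0-\Phi(y_0)\|$.*

*(i) Let $\mathcal V$ be compact and $d_0>0$. Then $\mathcal K^\star$ is compact, and the following are equivalent:*

- *(a) some full-state controller is safe for $\mathcal F$ from $x_0$;*
- *(b) $(y_0,\sigma_0)\in\mathcal K^\star$;*
- *(c) the exact scheme with $\mathcal K=\mathcal K^\star$ is feasible at $t_0$.*

*One static feedback $y_k\mapsto\pi(y_k)\in\mathcal V$ is safe for $\mathcal F$ from all such $x_0$. If $r\ge3$, one may replace $\mathcal F$ by $\mathcal F_{\rm aff}$ in (a).*

*(ii) Let $\mathcal V$ and $d_0\ge0$ be arbitrary, and let*
$$\varepsilon>\varepsilon_\delta:=2\bar w\,(e^{2L\delta}-1).$$
*Suppose that some full-state controller is safe for $\mathcal F$ from $x_0$ under the disturbance bounds $d_\parallel+\varepsilon$ and $d_\perp+\varepsilon$. Then $(y_0,\sigma_0)\in\mathcal K^{\rm tube}$ for the original bounds, so Theorem 5 applies to the two-radius scheme with $\mathcal K=\mathcal K^{\rm tube}$.*

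*Proof of (i).* We use the following limit property. Let $\xi_i\to\xi$ and $\eta_i\to0$, and let $u_i\to u$ and $v_i\to v$ in $L^1$. Suppose that the corresponding $\eta_i$-paths stay in $\mathcal S$ on $[0,\delta]$. Then they converge uniformly to the path determined by $(\xi,u,v)$. Indeed, they are uniformly Lipschitz, and every uniform limit point solves (4), whose solution is unique.

*Structure of $\mathcal K^\star$:* Let $\xi_i\in\mathcal K^\star$ converge to $\xi$. Choose $u_i\in\mathcal V_{\mathcal K^\star}(\xi_i)$ and pass to a subsequence with $u_i\to u\in\mathcal V$. By the limit property, every path from $\xi$ under $u$ stays in $\mathcal S$ and ends in the closure of $\mathcal K^\star$. This closure is therefore invariant. By Lemma 1 and $\mathcal S=\mathcal S^\downarrow$, the set $(\mathcal K^\star)^\downarrow$ is invariant too. Maximality shows that $\mathcal K^\star$ is compact and has the form
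$$\mathcal K^\star=\{(y,s):y\in\mathcal Y^\star,\ 0\le s\le\Sigma(y)\}.\tag{14}$$

*Equivalence:* Invariance gives (b)⇒(c), and Theorem 5 gives (c)⇒(a).

Assume (a) and take $\mathcal K_0$ from Corollary 3. Let $\xi_i\in\mathcal K_0$ converge to $\xi$. After passing to a subsequence, their inputs $u_i$ converge to some $u\in\mathcal V$. Fix any $v$ and choose $\eta_i\downarrow0$. The $\eta_i$-paths of $(\xi_i,u_i,v)$ stay in $\mathcal S$ and end in $\mathcal K_0$. Hence the path of $(\xi,u,v)$ stays in $\mathcal S$ and ends in $\overline{\mathcal K_0}$. Thus $\overline{\mathcal K_0}$ is invariant, which proves (b).

For $\mathcal F_{\rm aff}$, the $i$th endpoint must avoid a finite set of values of $y$. Replace $v$ by a constant on $[\delta-\theta,\delta]$. Two constants $c,c'$ give values of $y(\delta)$ that differ by $\theta w_i(c-c')+o(\theta)$, where $w_i\ge d_0-\eta_i>0$. Try more constants than there are excluded values. For a sufficiently small $\theta=\theta_i\le1/i$, one of them avoids the set. The modified signals converge to $v$ in $L^1$, so the preceding argument applies.

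*Static feedback:* Choose $\pi(y)\in\mathcal V_{\mathcal K^\star}(y,\Sigma(y))$. If $\|e(t_k)\|\le\Sigma(y_k)$, the proof of Theorem 5 with $\sigma_k=\Sigma(y_k)$ gives safety on $[t_k,t_{k+1}]$. It also gives $y_{k+1}\in\mathcal Y^\star$ and $\|e(t_{k+1})\|\le\Sigma(y_{k+1})$, so induction applies.

*Proof of (ii).* Apply Corollary 3 to the enlarged bounds and fix $\eta=(\varepsilon-\varepsilon_\delta)/2$. Its $\eta$-paths are the paths for the bounds $d_\parallel+\varepsilon'$ and $d_\perp+\varepsilon'$, where $\varepsilon'=\varepsilon-\eta>\varepsilon_\delta$. We show that $\mathcal K_0^\downarrow$ is tube-invariant for the original bounds.

Let $(y,\sigma)\in\mathcal K_0^\downarrow$. Choose $(y,\sigma')\in\mathcal K_0$ with $\sigma'\ge\sigma$, and let $u$ be its input. Start the plan at $z(0)=y$ and $\rho(0)=(0,\sigma)$. As long as $B(z,\rho)\subset\mathcal Y\times[0,\bar s]$, we have $\dot\rho_\parallel\le2L\rho_\parallel+\bar w$, and hence $4L\rho_\parallel\le\varepsilon_\delta$.

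For a fixed $c\in\mathbb R^r$ with $\|c\|\le1$, put $y_c:=z+\rho_\parallel c$. On the same interval,
$$\begin{aligned}
\|\dot y_c-R(y_c,u)\|&\le L\rho_\parallel+2L\rho_\parallel+w(z,\rho_\perp,u)\le w(y_c,\rho_\perp,u)+\varepsilon_\delta,\\
\dot\rho_\perp&\le a(y_c,\rho_\perp,u)+2L\rho_\parallel\le a(y_c,\rho_\perp,u)+\varepsilon_\delta.
\end{aligned}$$
Lemma 1, with the bounds increased by $\varepsilon'$, gives an $\eta$-path $(y_c,s)$ from $(y,\sigma')$ with $s\ge\rho_\perp$. This path lies in $\mathcal S$. Since $c$ was arbitrary, $B(z,\rho)\subset\mathcal S$.

The set $\mathcal S$ is a compact subset of $\operatorname{int}\mathcal Y\times[0,\bar s)$, so the argument continues up to time $\delta$. There these paths end in $\mathcal K_0$, which gives $B(z(\delta),\rho(\delta))\subset\mathcal K_0^\downarrow$. Thus (13) holds. ∎

Under the hypotheses of (i), measuring the transverse error at the sampling times cannot enlarge the safe set for $\mathcal F$, although it may improve the cost. By (14), that set is described by one function of $r$ variables.

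It is also the limit of the classical iteration [11]
$$\mathcal K^0=\mathcal S,\qquad\mathcal K^{i+1}=\{\xi:\mathcal V_{\mathcal K^i}(\xi)\ne\emptyset\}.$$
These sets decrease and contain $\mathcal K^\star$. By the limit property, they are compact and their intersection is invariant.

**Remark 7 (Relation to CoRE-MPC).** The proof of Theorem 5 uses (12) only to enclose the errors. It therefore applies to any ROM and certificate satisfying [1, Thm. 1], including learned ROMs, with the tightened and domain constraints of [1] in place of $B\subset\mathcal S$. Under [1, Ass. 4], shifting a plan and appending the terminal law shows that the set of pairs $(y,\sigma)$ at which CoRE-MPC is feasible is tube-invariant. So [1, Thm. 5] is the special case in which one open-loop continuation serves the whole tube.

## V. Examples

### A. Terminal Sets from a Stabilizing Feedback

The following condition involves only the closed-loop ROM. It places no sign requirement on $\mu_\parallel$.

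**Proposition 8.** *Let $\mathcal V$ contain the constant inputs, and let $c,\alpha,\beta,\varepsilon>0$. Suppose that $\mathcal S$ contains a neighborhood of $\mathcal K=\{\|y\|\le\alpha,\ 0\le s\le\beta\}$ in $\mathbb R^r\times[0,\infty)$. Suppose that for each $\|y\|\le\alpha$ some $u=\kappa_f(y)\in\mathcal U$ satisfies*
$$\langle y,R(y,u)\rangle\le-c\|y\|^2,\qquad w(y,\beta,u)\le c\alpha-\varepsilon,\qquad a(y,\beta,u)\le-\varepsilon.$$
*Then $\mathcal K$ is tube-invariant for all sufficiently small $\delta$.*

*Proof.* Hold $u=\kappa_f(y)$ and start at $z(0)=y$, $\rho(0)=(0,\sigma)$. The radii are nondecreasing in $\sigma$, so it suffices to treat $\sigma=\beta$. Uniformly in $y$, we have $\|z(\delta)\|^2\le(1-2c\delta)\alpha^2+O(\delta^2)$. Hence
$$\|z(\delta)\|+\rho_\parallel(\delta)\le\alpha-\varepsilon\delta+O(\delta^2),\qquad
\rho_\perp(\delta)\le\beta-\varepsilon\delta+O(\delta^2).$$
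On $[0,\delta]$ the tube stays within $O(\delta)$ of $\mathcal K$, and hence in $\mathcal S$. ∎

### B. A Sharp Sampling Threshold

Let $M=(m_{ij})$ be a $2\times2$ Metzler matrix. Let $N\ge\max\{2r,r+2\}$ and let $J:\mathbb R^r\to\mathbb R^{N-r}$ be a linear isometry. With $x=(y,e)$ and $\Phi(y)=(y,0)$, consider
$$F(x,u)=\big(m_{11}y+m_{12}J^\top e+u,\ \ m_{21}Jy+m_{22}e\big).$$
Take $\gamma=m_{12}$, $\mu=m_{22}$ and $d_\parallel=d_\perp=\bar d>0$. Condition (11) holds with $\mu_\parallel=m_{11}$ and $\gamma_{\perp\parallel}=m_{21}$, so $M$ is the comparison matrix. Let $\mathcal X$ and $\mathcal U$ be compact neighborhoods of the origin, and let $\mathcal V$ contain all piecewise continuous inputs. Put
$$\varphi:=[e^{M\delta}]_{22}.$$
This is the gain of the transverse radius over one sampling interval, whose role is noted informally in [1, Rem. 3].

**Proposition 9.**

*(a) If $\varphi<1$, there is a neighborhood of $(0,0)$ in $\mathbb R^r\times[0,\infty)$ that is tube-invariant for all sufficiently small $\bar d$.*

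*(b) If $\varphi\ge1$, no full-state controller is safe for $\mathcal F$, from any initial state and for any $\bar d>0$.*

*(c) If $M$ is not Hurwitz, the hypotheses of [1, Thm. 5] fail for this plant for every $\bar d>0$, whichever ROM and norm are used.*

*Proof.* (a) Let $A:=[e^{M\delta}]_{12}+1$ and $\mathcal K:=\{\|y\|\le A\beta,\ 0\le s\le\beta\}$. From $(y,\sigma)\in\mathcal K$, start at $\rho(0)=(0,\sigma)$. On $[0,\theta]$, with $\theta<\delta$, steer along $z=(1-\tau/\theta)y$ using $u=-y/\theta-m_{11}z$. Afterwards keep $z=u=0$.

The forcing in (12) is $(\bar d,\ m_{21}\|z\|+\bar d)$. For some $C>0$ independent of $\theta$, $\beta$ and $\bar d$,
$$\rho(\delta)\le\beta\,(A-1,\ \varphi)+C(\theta A\beta+\bar d)\,(1,1).$$
Choose $\theta$ with $C\theta A\le(1-\varphi)/2$, and require $C\bar d\le(1-\varphi)\beta/2$. Then $\rho(\delta)\le(A\beta,\beta)$ and $z(\delta)=0$, so the tube ends in $\mathcal K$. The input and the whole tube are $O(\beta)$, so all constraints hold for small $\beta$.

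(b) Suppose a safe controller exists. Take $(y,\sigma)\in\mathcal K_0$ and its input from Corollary 3, with $\eta=\bar d/2$. For a unit vector $c$, let $(y_\pm,s_\pm)$ be the $\eta$-paths with $v=\pm c$. Then $y_+-y_-=2\zeta c$ for a scalar function $\zeta$. Put $\varsigma:=(s_++s_-)/2$. Since $\|y_+\|+\|y_-\|\ge2\zeta$,
$$\frac{d}{dt}\begin{bmatrix}\zeta\\ \varsigma\end{bmatrix}\ge M\begin{bmatrix}\zeta\\ \varsigma\end{bmatrix}+\frac{\bar d}{2}\begin{bmatrix}1\\1\end{bmatrix},\qquad(\zeta,\varsigma)(0)=(0,\sigma).$$
Thus $\max_\pm s_\pm(\delta)\ge\varphi\sigma+c_0\ge\sigma+c_0$, where $c_0>0$ is independent of the starting point and the input. Both endpoints lie in $\mathcal K_0$. Iterating makes $\mathcal K_0$ unbounded, which contradicts $\mathcal K_0\subset\mathcal S$.

(c) Under those hypotheses, the initial plan followed by the terminal law is an open-loop input on $[0,\infty)$ with a bounded tube. By [1, Thm. 1], this tube contains the response to every disturbance with $\|d\|\le\bar d$. However, the plant matrix acts as $M$ on the plane spanned by $(c,0)$ and $(0,Jc)$, so it has a real eigenvalue $\nu\ge0$. A small constant disturbance along the eigenvector drives the state unboundedly far from the undisturbed response. This is a contradiction. ∎

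For instance, the unstable matrix $M=\begin{bmatrix}1&1\\1&-1\end{bmatrix}$ gives
$$\varphi=\cosh(\sqrt2\delta)-\tfrac1{\sqrt2}\sinh(\sqrt2\delta).$$
The two-radius scheme is safe near the origin under small disturbances whenever
$$\delta<\sqrt2\,\log(1+\sqrt2)\approx1.246.$$
At or above this value, no full-state controller is safe for the class. The theorem of [1] applies at no sampling period.

## VI. Conclusion

For sector-bounded transverse dynamics, and under the hypotheses of Theorem 6(i), full-order safety for the model class is equivalent to an invariance problem in $r+1$ dimensions. Its solution gives a reduced-order MPC with the largest possible safe set. Two error radii recover that set up to an $O(\delta)$ disturbance margin.

This maximality is relative to (2) and (3), and further knowledge of the plant can enlarge the safe set. We make no claim about convergence or closed-loop cost, and computing $\mathcal K^\star$ may be expensive unless $r$ is small. The exact safe sets under a joint Euclidean disturbance bound, and under Jacobian bounds when $r\le2$, are not determined here.
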